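\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\xhdr}[1]{\par\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of universality\\ for Bundle Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bundle Neural Networks (BuNNs) transform graph signals by heat diffusion on a learned flat vector bundle. Bamberger, Barbero, Dong and Bronstein showed that two BuNN layers are universal when the positional encodings are injective. Their proof stores an arbitrary linear map in a weight matrix indexed by pairs of nodes and extracts it through a Jacobian computation with four cases. We give a proof whose central computation is a product of complex numbers. A quarter turn at one node lets that node either broadcast a number or keep it to itself. The first layer broadcasts, the second keeps, and together they reproduce exactly, at each node, any one-hidden-layer network of the whole input. On graphs with $N$ nodes in total, $c$ input channels and $c'$ output channels, the layers diffuse in dimensions $2Nc+2$ and $2Nc'$, whatever the target and the accuracy.
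\end{abstract}

\section{Introduction}

A message passing network of fixed depth sees only a bounded neighborhood of each node, so it cannot approximate every transformation of node features. Bundle Neural Networks \citep{bunn} remove this restriction by propagating features with a heat kernel, which couples all nodes of a connected graph in a single layer. The main theorem about them \citep[Theorem~5.3]{bunn} says that, given injective positional encodings, two layers approximate any continuous feature transformation uniformly on compact sets, with width linear in the number of nodes.

The original proof, which is the only one we know, first shows that one layer can express every linear map between graph signals. Most of its work goes into this step, and the theorem does not need it. It is enough that a node can \emph{broadcast} a number to its graph and can \emph{keep} a number to itself. Both operations come from the same two-dimensional bundle.

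This note makes two \textbf{contributions}:
\begin{itemize}
\item We obtain broadcasting and keeping from a single computation in $\mathbb{C}$ (Section~\ref{sec:properties}).
\item We deduce the universality theorem, including its width bound, for every positive diffusion time (Section~\ref{sec:expressivity}). The only approximation result we import is the classical one for multilayer perceptrons (MLPs), and we assume no lemma of \citet{bunn}.
\end{itemize}

\section{Background}\label{sec:background}

\xhdr{Graphs}
Graphs are finite, undirected and connected. A signal $\m X\in\R^{n_\G\times c}$ on a graph $\G$ with $n_\G$ nodes has a value $\m x_v\in\R^c$ at each node $v$; we flatten $\m X$ when a matrix acts on it. Let $\m T$ be the transition matrix of the simple random walk on $\G$, with $\m T=1$ for a single node, and let $\mathcal L=\m I-\m T$. Fix a time $t>0$. The heat kernel is
\[
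(h_{uv})=e^{-t\mathcal L}=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\m T^k .
\]
Since $\G$ is connected and $\m T$ is stochastic,
\begin{equation}\label{eq:heat}
h_{uv}>0\quad\text{and}\quad\sum_{v\in\G}h_{uv}=1 .
\end{equation}
We also allow $t=\infty$. Each row of the kernel is then the stationary distribution, and (\ref{eq:heat}) still holds.

\xhdr{Feature transformations and positional encodings}
A \emph{continuous feature transformation} $H$ on a family $\mathcal G$ of graphs consists of a continuous map $H_\G:\R^{n_\G\times c}\to\R^{n_\G\times c'}$ for each $\G\in\mathcal G$. We will not need these maps to be equivariant. A \emph{positional encoding} gives each node $v$ a vector $\m p_v$ in a fixed Euclidean space. It is \emph{injective} if distinct nodes, in the same graph or in different graphs, receive distinct vectors \citep[Definition~D.1]{bunn}.

\xhdr{MLPs}
Fix a continuous non-polynomial activation $\sigma:\R\to\R$, applied entrywise. A \emph{2-layer MLP} with $M$ hidden units is a map $\m x\mapsto\m C\sigma(\m A\m x+\beta)$ with $\beta\in\R^M$.

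\begin{theorem}[\citealp{leshno}]\label{thm:mlp}
Every continuous map $\R^a\to\R^b$ is, on each compact set, a uniform limit of 2-layer MLPs.
\end{theorem}

\noindent This is usually stated for $b=1$. Stacking $b$ networks gives the general case.

\section{Bundle Neural Networks}\label{sec:model}

\xhdr{The model}
We recall the architecture of \citet{bunn}. A layer of \emph{width} $d$ has a linear encoder $\m E$ with values in $\R^d$, a matrix $\m W\in\R^{d\times d}$, a bias $\m b\in\R^d$, and a linear decoder $\m D$ defined on $\R^d$. These are shared by all nodes of all graphs. A network $\phi$ computes from $\m p_v$ an orthogonal $d\times d$ matrix $\m O_v$, the \emph{bundle map} at $v$. We need only the case where $\m O_v$ is a direct sum of plane rotations, whose angles are the entries of $\phi(\m p_v)$.

Put $\m O=\bigoplus_v\m O_v$ and $\mathcal L_{\mathcal B}=\m O^T(\mathcal L\otimes\m I_d)\m O$. The layer updates, diffuses and decodes:
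\[
\m y_v=\m O_v^T\m W\m O_v\m E\m x_v+\m b,\qquad
\m Z=e^{-t\mathcal L_{\mathcal B}}\m Y,\qquad
B(\m X)_u=\m D\m z_u .
\]
Conjugation commutes with the exponential, so the $(u,v)$ block of $e^{-t\mathcal L_{\mathcal B}}$ is $h_{uv}\m O_u^T\m O_v$. Hence
\begin{equation}\label{eq:layer}
\m z_u=\sum_{v\in\G}h_{uv}\,\m O_u^T\bigl(\m W\m O_v\m E\m x_v+\m O_v\m b\bigr).
\end{equation}
A \emph{2-layer BuNN} with an encoder and a decoder at each layer is a composition $B_2\circ\sigma\circ B_1$ of two such layers. This is the form used in the original proof \citep[Appendix~B.3]{bunn}. Appendix~\ref{app:conventions} treats other conventions.

\section{Properties of a single layer}\label{sec:properties}

Fix a finite family $\mathcal K$ of graphs with injective positional encodings. Let $\V$ be the disjoint union of their node sets and let $N=|\V|$. For a node $w\in\V$ and a linear functional $\ell$ on the feature space, consider three scalar signals, given by their values at a node $u$ of the input graph $\G\in\mathcal K$:
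\[
\textbf{broadcast: } h_{uw}\,\ell(\m x_w),\qquad
\textbf{keep: } \delta_{uw}\,\ell(\m x_w),\qquad
\textbf{constant: } 1 .
\]
Here $\delta_{uw}$ is the Kronecker delta, and the first two signals are defined to be zero when $w\notin\G$.

\newcommand{\lemmatext}{Any list of $r$ broadcast, keep or constant signals is computed exactly, on all graphs of $\mathcal K$ and for all inputs, by one layer of width $2r$ in which $\phi$ is a 2-layer MLP with $N$ hidden units. Only the encoder depends on the functionals $\ell$.}
\begin{lemma}\label{lem:turn}
\lemmatext
\end{lemma}

The idea is to place every node's number on the real axis of $\mathbb C$ and turn the frame at $w$ by a right angle. Projection onto the imaginary axis then erases every number except that of $w$. After diffusion, $w$ finds this number on its real axis, and the other nodes find it on their imaginary axes. The decoder can listen to both axes or to the real one alone. The proof is in Appendix~\ref{app:lemma}.

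\section{Expressivity of the model}\label{sec:expressivity}

\begin{definition}[\citealp{bunn}]\label{def:cua}
A class of models has \emph{compact uniform approximation} over $\mathcal G$ if the following holds. Given a continuous feature transformation $H$ on $\mathcal G$, a finite $\mathcal K\subseteq\mathcal G$, a compact $K\subset\R^c$ and $\epsilon>0$, some model $F$ in the class satisfies $\|F_\G(\m X)-H_\G(\m X)\|_\infty\le\epsilon$ whenever $\G\in\mathcal K$ and $\m X\in K^{n_\G}$.
\end{definition}

\xhdr{Universality}
The next statement is Theorem~5.3 of \citet{bunn}, with their $\mathcal O(N)$ width bound made explicit. We prove it in Appendix~\ref{app:theorem}.

\newcommand{\theoremtext}{Let $\mathcal G$ be any family, finite or infinite, of connected graphs with injective positional encodings, and let $t\in(0,\infty]$. The 2-layer BuNNs with a linear encoder and decoder at each layer, and with bundle maps given by 2-layer MLPs, have compact uniform approximation over $\mathcal G$.

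More precisely, for $H,\mathcal K,K,\epsilon$ as in Definition~\ref{def:cua} and $N=\sum_{\G\in\mathcal K}n_\G$, layers of widths $2Nc+2$ and $2Nc'$ achieve error less than $\epsilon$. Between the layers, $\sigma$ acts on $NM$ channels, where $M$ is any number of hidden units with which 2-layer MLPs approximate each map $\m X\mapsto H_\G(\m X)_w$, for $w\in\G\in\mathcal K$, with error less than $\epsilon$ on $K^{n_\G}$.}
\begin{theorem}\label{thm:main}
\theoremtext
\end{theorem}

\xhdr{Comparison with the original proof}
\citet{bunn} reduce the theorem to linear feature transformations and match a layer to a given linear map through their Jacobians. Their $\m W$ has a block for every pair of nodes, and the Jacobian becomes a double sum over blocks, which they evaluate in four cases. The present proof has none of these steps (Table~\ref{tab:comparison}). It also treats the biases and the exact computation of the bundle maps by $\phi$, which the original leaves implicit. The idea of marking each node in coordinates of its own is theirs: our quarter turn is a rotational version of the swap in their ``universal bundle'', and their Corollary~4.4 already uses a swap in the plane to silence chosen nodes.

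\begin{table}[ht]
\centering
\caption{The two proofs. Here $m$ is the number of channels on which a layer acts; for the hidden channels it depends on $H$ and $\epsilon$.}\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{bunn} & This note\\
\midrule
A layer must express & every linear map & broadcast, keep, constant\\
Verified by & a block Jacobian, four cases & one product in $\mathbb C$\\
$\m W$ & a table built from the target & a fixed coordinate projection\\
Width $d$ & $2Nm$ & $2Nc+2$ and $2Nc'$\\
\bottomrule
\end{tabular}
\end{table}

\xhdr{Comparison with other work}
Collecting the whole input at each node and then computing locally is a standard strategy from distributed computing. \citet{loukas} used it to prove universality of deep message passing with node identifiers, and \citet{vignac} store at each node one slot per source node. \citet{maruyama} proves universality of order-equivariant networks through a broadcast, realized either by a global layer or by diameter-many local steps and a rescaling. Those results concern other architectures. Our observation is that one BuNN layer performs the collection, and that the same bundle carries each node's answer unchanged through the second diffusion.

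\section{Conclusion}

Universality of BuNNs follows from the positivity of the heat kernel, a quarter turn per node, and the classical theorem for MLPs. In the resulting network the target enters only through the first decoder and the second encoder. The bundle maps, the matrices $\m W$ and the biases can be fixed as soon as the graphs and the dimensions $c,c'$ are known.

\begin{thebibliography}{5}

\bibitem[Bamberger et~al.(2025)]{bunn}
Jacob Bamberger, Federico Barbero, Xiaowen Dong, and Michael Bronstein.
\newblock Bundle Neural Networks for message diffusion on graphs.
\newblock In \emph{International Conference on Learning Representations}, 2025. arXiv:2405.15540.

\bibitem[Leshno et~al.(1993)]{leshno}
Moshe Leshno, Vladimir~Ya. Lin, Allan Pinkus, and Shimon Schocken.
\newblock Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\newblock \emph{Neural Networks}, 6(6):861--867, 1993.

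\bibitem[Loukas(2020)]{loukas}
Andreas Loukas.
\newblock What graph neural networks cannot learn: depth vs width.
\newblock In \emph{International Conference on Learning Representations}, 2020. arXiv:1907.03199.

\bibitem[Maruyama(2026)]{maruyama}
Yoshihiro Maruyama.
\newblock Foundations of equivariant deep learning: Unifying graph and sheaf neural networks.
\newblock arXiv:2607.03798, 2026.

\bibitem[Vignac et~al.(2020)]{vignac}
Cl\'ement Vignac, Andreas Loukas, and Pascal Frossard.
\newblock Building powerful and equivariant graph neural networks with structural message-passing.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.15107.

\end{thebibliography}

\appendix

\section{Limitations and future work}

Like the original, our construction divides by entries of the heat kernel, so its weights are large when $t$ is small and nodes are far apart. It says nothing about training or about non-injective encodings. We also bypass, and so do not reprove, the auxiliary result of \citet{bunn} that one layer expresses every linear map. Approximation with bounded weights is a natural next question.

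\section{Proofs}

\subsection{A single layer: proof of Section~\ref{sec:properties}}\label{app:lemma}

\noindent\textbf{Lemma~\ref{lem:turn}.} {\itshape\lemmatext}

\begin{proof}
\textbf{One signal.} Identify $\R^2$ with $\mathbb C$, so that rotations are unit complex numbers and transposition is conjugation. Take
\[
\m O_w=i,\qquad \m O_v=1\ \ (v\ne w),\qquad
\m E\m x=\ell(\m x),\qquad \m Wz=i\im z,\qquad \m b=0 .
\]
For $v\neq w$ the number $\m O_v\m E\m x_v$ is real, so $\m W$ sends it to zero. Thus (\ref{eq:layer}) gives $\m z_u=0$ if $w\notin\G$, and otherwise
\[
\m z_u=h_{uw}\,\overline{\m O_u}\;i\,\ell(\m x_w)=
\begin{cases}
h_{ww}\,\ell(\m x_w)& u=w,\\
i\,h_{uw}\,\ell(\m x_w)& u\ne w.
\end{cases}
\]
The decoder $\re z+\im z$ yields the broadcast signal, and the decoder $\re z/h_{ww}$ yields the keep signal. For the constant, take all $\m O_v=1$, $\m W=0$, $\m b=1$ and the decoder $\re z$; then $\m z_u=1$ by (\ref{eq:heat}).

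\xhdr{Several signals} Give each signal its own copy of $\mathbb C$: stack the encoders and the biases, and take direct sums of the maps $\m O_v$, $\m W$ and $\m D$.

\xhdr{Computing the angles} The points $\m p_v$ are distinct, so by Theorem~\ref{thm:mlp} the vectors $(\sigma(\m a\cdot\m p_v+\beta))_{v\in\V}$, as $\m a$ and $\beta$ vary, span a dense subspace of $\R^N$, hence all of $\R^N$. Choose $N$ of them forming a basis. An MLP with these hidden units can output any prescribed angles exactly.
\end{proof}

\subsection{Expressivity: proof of Section~\ref{sec:expressivity}}\label{app:theorem}

\noindent\textbf{Theorem~\ref{thm:main}.} {\itshape\theoremtext}

\begin{proof}
Let $\G_w$ be the graph containing $w\in\V$. By Theorem~\ref{thm:mlp}, choose for each $w$ an MLP
\[
g_w(\m X)=\m C_w\,\sigma(\m A_w\m X+\beta_w)
\]
that approximates $H_{\G_w}(\m X)_w$ on $K^{n_{\G_w}}$ with error less than $\epsilon$. After padding with zeros, all of them have $M$ hidden units. We build a BuNN whose output at every node $u$ is exactly $g_u(\m X)$.

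\xhdr{The first layer broadcasts} Apply Lemma~\ref{lem:turn} to the constant and to the broadcasts of all $c$ coordinates of all $N$ nodes. This takes width $2Nc+2$ and gives node $u$ the vector
\[
\m s_u=\bigl(1,\ (h_{uv}\m x_v)_{v\in\V}\bigr),
\]
with zeros for $v\notin\G_u$. By (\ref{eq:heat}) we can define, for each $w\in\V$, the linear map
\[
\m R_w\bigl(a,(\m y_v)_{v\in\V}\bigr)=\m A_w\,(\m y_v/h_{wv})_{v\in\G_w}+a\beta_w,
\qquad\text{so that}\qquad \m R_u\m s_u=\m A_u\m X+\beta_u .
\]
Compose the decoder with the single linear map $\m s\mapsto(\m R_w\m s)_{w\in\V}$. After the activation, node $u$ holds $N$ blocks of $M$ channels, and its block $u$ is $\sigma(\m A_u\m X+\beta_u)$.

\xhdr{The second layer keeps} For each $w$, applying $\m C_w$ to block $w$ defines $c'$ linear functionals. Use Lemma~\ref{lem:turn} to keep these at $w$, and let the decoder sum over $w$. This takes width $2Nc'$. At node $u$ only the term $w=u$ survives, so the output is $\m C_u\sigma(\m A_u\m X+\beta_u)=g_u(\m X)$.
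\end{proof}

\section{Discussion on width and conventions}\label{app:conventions}

The proofs above do not use this section.

\xhdr{What the width bound counts}
The width of a layer is the dimension $d$ in which it diffuses, which is the quantity computed in the original proof. If one also counts the channels between the layers and the hidden units of $\phi$, every dimension in our network is at most $N\max(4c,2c',M)$. This is again of the form $\mathcal O(N)$, with a factor that depends on the approximation problem, as the factor $m$ in the original construction does.

Such dependence is unavoidable for the channels between the layers. Take the graph with one edge, ReLU activation, $K=[0,1]$ and $H(\m X)_u=x_u^2$. With $k$ such channels, the output at a node on the inputs $\m X=(s,s)$ is piecewise affine in $s$ with at most $2k$ breakpoints. It is therefore affine on an interval of length $L\ge1/(2k+1)$, where its uniform distance from $s^2$ is at least $L^2/8$.

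\xhdr{Activation before the decoder}
One may prefer both layers to output $\m D\sigma(\m z_u)$. When $\sigma(s)-\sigma(-s)=s$, as for ReLU and GELU, the same maps $g_u$ are then computed with widths $2N(c+M)$ and $4Nc'$.

In the first layer, retain the encoder and bundle maps of the $Nc$ broadcast planes, and add $NM$ planes with $\m O_v=1$ and zero encoder. Let $\m W$ send a vector with broadcast components $\zeta$ to $(\m R_w(0,\im\zeta))_w$, placed on the real axes of the new planes, and put $\m b=(\beta_w)_w$ on those axes. By (\ref{eq:heat}) and (\ref{eq:layer}) these axes hold $(\m R_w\m s_u)_w$ at node $u$, and the decoder selects them after $\sigma$. In the second layer, run each plane twice, with $\ell$ and with $-\ell$. Subtracting the two activated real parts recovers $\re z$, which is decoded as before.

\xhdr{Bias and parameterization}
The pseudocode of \citet{bunn} adds the bias after applying $\m O_v$, which replaces $\m O_v\m b$ by $\m b$ in (\ref{eq:layer}). Our layers satisfy $\m O_v\m b=\m b$, so the two versions agree. If the bundle maps are parameterized by Householder reflections, write each plane rotation as a product of two reflections and let $\phi$ interpolate the reflection vectors in place of the angles.

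\end{document}
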